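# The cost of determinism for conformal novelty detection at the decision boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Roquain and Xiang control the boundary false discovery rate (bFDR) at level $\alpha$ with a deterministic procedure that needs about $n=m/\alpha$ calibration points for $m$ test points. For smaller $n$ they use random subsampling. We determine how far deterministic procedures can go under exchangeability alone, among those that choose their cutoff from the sorted conformal $p$-values and never declare a $p$-value equal to one.

Call a procedure monotone if lowering undeclared $p$-values never reduces its number of discoveries. Require a discovery whenever a quarter of the test scores exceed all calibration scores. Then the calibration size needed by monotone deterministic procedures is of exact order $\min(\sqrt m,1/\alpha)/\alpha$. Without monotonicity the order is $1/\alpha$, as it is with randomization.

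In addition, when $n\ge2000$, $\alpha\le n/(n+1)$ and $m/(\alpha(n+1))$ is an integer, there exists a deterministic near-minimizer of the support line objective with bFDR at most $\pi_0\alpha+1/(n+1)-\alpha/m$, where $\pi_0$ is the null proportion. This replaces the known remainder $\pi_0m/(n+1)$. No deterministic procedure that ever makes a discovery has a smaller remainder uniformly in $\pi_0$.

## 1 Motivation and contributions

Conformal $p$-values compare $m$ test scores with $n$ calibration scores drawn from a null population. Applied to these $p$-values, the BH procedure (Benjamini and Hochberg, 1995) controls the false discovery rate (Bates et al., 2023; Marandon et al., 2024). That guarantee is an average, and the weakest discoveries may be much less reliable. The bFDR is instead the probability that the last discovery is a null (Xiang, Soloff and Fithian, 2026). The support line (SL) procedure controls it for independent $p$-values with uniform nulls (Soloff, Xiang and Fithian, 2024).

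Gao, Roquain and Xiang (2026), henceforth GRX, study the conformal case. With $m_0=\pi_0m$ nulls in the test sample, they prove
$$\mathrm{bFDR}(\mathrm{SL})\le \pi_0\alpha+\frac{m_0}{n+1}.\tag{1}$$
Their procedure SLC absorbs the remainder by lowering the level, and so makes no discovery when $n+1\le m/\alpha$. For this regime they propose SLC+, which uses a random subsample. To reduce the dependence on the draw, they also propose SLC++, a median over many subsamples. Its guarantee requires a monotone likelihood ratio.

The same difficulty has since appeared for knockoffs. Soloff (2026) controls the bFDR by shifting the support line by a random offset, and shows that no constant offset works in that model. Xiang and Weinstein (2026) give a deterministic version under a shape constraint, and point out that users may not want a coin toss to decide their discoveries.

The negative examples in these works concern particular procedures. We ask what is possible for whole classes of deterministic procedures, with no shape constraint on the score distributions. Throughout, procedures use only the sorted conformal $p$-values and never declare a $p$-value equal to one. Our contributions are the following.

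(i) *A lower bound for monotone procedures.* BH, Holm, SL and SLC never lose discoveries when undeclared $p$-values decrease. Suppose that a deterministic procedure has this property and makes a discovery whenever $\lfloor m/4\rfloor$ test scores exceed all calibration scores. Then its bFDR is at least of order $\sqrt{m\wedge n}/n$ for some independent scores. The bound extends to procedures with limited randomization (Section 3.1).

(ii) *A matching procedure.* An explicit monotone procedure attains this order. The requirement $n\gtrsim m/\alpha$ of SLC can thus be lowered to $n\gtrsim\min(\sqrt m,1/\alpha)/\alpha$, and no further within this class (Section 3.2).

(iii) *Limits of stabilization.* Let $m>n$ and $\alpha(n+1)\ge40$. A monotone deterministic procedure that makes a discovery whenever BH does has worst-case bFDR at least of order $\sqrt\alpha$. So does SLC++ with enough subsamples of size $\lfloor\alpha(n+1)/5\rfloor$ (Section 3.3).

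(iv) *The exact remainder without monotonicity.* Let $n\ge2000$ and $\alpha\le n/(n+1)$, and let $m/(\alpha(n+1))$ be an integer. We prove the existence of a deterministic modification of SL that satisfies (1) with remainder $1/(n+1)-\alpha/m$. This is the smallest remainder, uniformly in $m_0$, for any deterministic procedure that ever makes a discovery (Section 4).

**Table 1.** Optimal orders, up to universal constants, for procedures that make a discovery whenever $\lfloor m/4\rfloor$ test scores exceed all calibration scores. Here $m\ge4$, $n\ge7$ and $\alpha\le1/2$.

| Class | Worst-case bFDR | Calibration size for level $\alpha$ | Source |
|---|---|---|---|
| SL at any level, including SLC | $(m\wedge n)/n$ | $m/\alpha$ | GRX, Proposition 1 and Theorem 1 |
| Monotone deterministic | $\sqrt{m\wedge n}/n$ | $\min(\sqrt m,1/\alpha)/\alpha$ | Theorems 1 and 2 |
| Deterministic | $1/n$ | $1/\alpha$ | Theorem 3 |
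| Randomized | $1/n$ | $1/\alpha$ | Theorems 1 and 3 |

For the false discovery rate, the role of the calibration size was studied by Mary and Roquain (2022). Our lower bound hides a probability mass of order $1/n$ from the calibration sample, in the spirit of Bahadur and Savage (1956). Our derandomization starts from Soloff's offset and a counting lemma of Xiang and Weinstein. Letting the data replace a random seed is an old idea (Dvoretzky, Wald and Wolfowitz, 1951). Here one replacement has to work on a finite sample space and for every placement of the novelties.

## 2 Setting

We observe calibration scores $S_1,\dots,S_n$, with $n\ge2$, and test scores $S_{n+1},\dots,S_{n+m}$. A fixed set $\mathcal H_0\subseteq[m]$ of size $m_0=\pi_0m$ indexes the null test points. The other test points are novelties. We use the basic assumption of GRX.

**Assumption 1.** There are no ties almost surely. Given the scores of the novelties, the calibration scores and the null test scores are jointly exchangeable.

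The conformal $p$-values are $p_i=(1+\#\{j\le n:S_j\ge S_{n+i}\})/(n+1)$. Their sorted values are $p_{(1)}\le\dots\le p_{(m)}$, and $p_{(0)}=0$. Let $c_j$ be the number of test scores above the $j$-th largest calibration score, so that $0\le c_1\le\dots\le c_n\le m$. Then
$$p_{(k)}=\frac{1+\#\{j:c_j<k\}}{n+1},\qquad k\in[m].$$
Thus $c=(c_1,\dots,c_n)$ encodes the sorted $p$-values, and increasing $c$ lowers them. We call the $c_1$ test points above all calibration scores *extreme*.

A *deterministic procedure* is a map $c\mapsto\hat k(c)\in\{0,\dots,c_n\}$. It declares the $\hat k(c)$ largest test scores to be novelties. The constraint $\hat k\le c_n$ says that no $p$-value equal to one is declared. A *randomized procedure* may also use an independent seed. The last declared point is the *boundary*, and
$$\mathrm{bFDR}=\mathbb P(\hat k\ge1\text{ and the boundary is a null}).$$
For instance, SL takes the largest minimizer of
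$$\varphi(k)=p_{(k)}-\alpha k/m,\qquad 0\le k\le m,$$
and SLC is SL at level $(\alpha-m/(n+1))_+$.

A lower bound needs some requirement on power. We use a weak one.

**Definition 1.** A procedure is *$d$-sensitive* if it makes at least one discovery whenever $c_1\ge d$.

BH and SL are $d$-sensitive for $d=\lceil m/(\alpha(n+1))\rceil$.

**Definition 2.** A deterministic procedure is *monotone* if $\hat k(c')\ge\hat k(c)$ whenever the corresponding $p$-values satisfy $p'_{(k)}\le p_{(k)}$ for all $k$, with equality for $k\le\hat k(c)$.

This is a property of the procedure and assumes nothing about the score distributions. It is weaker than asking $\hat k$ to be nonincreasing in every $p$-value, so it holds for BH and Holm. It also holds for SL and SLC, because their objectives are unchanged on $\{0,\dots,\hat k(c)\}$. We use only the following consequence:
$$c\le c'\ \text{ and }\ \hat k(c)\le c_1\quad\Longrightarrow\quad\hat k(c')\ge\hat k(c).\tag{2}$$

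The next class also covers stabilized randomized procedures.

**Definition 3.** For an integer $\tau\ge0$, let $\mathcal M(d,\tau)$ be the class of procedures $\tilde k$, possibly randomized, for which some monotone deterministic $d$-sensitive procedure $\hat k$ satisfies
$$\mathbb P\big(\tilde k(c)\ge1,\ |\tilde k(c)-\hat k(c)|\le\tau\big)\ge1/3\qquad\text{for every }c\text{ with }c_1\ge d.$$
The probability is over the seed.

The class $\mathcal M(d,0)$ contains all monotone deterministic $d$-sensitive procedures. The class $\mathcal M(d,m)$ contains all $d$-sensitive procedures, as the choice $\hat k=c_1$ shows.

## 3 Main results

### 3.1 Lower bound for monotone procedures

**Theorem 1.** Let $d,m_0\in[1,m/4]$ and $\tau\ge0$ be integers, and put
$$\rho=\frac{m_0}{n+1},\qquad h=1+\rho+\sqrt{(1+\rho)(d\wedge m_0)}.$$
For every procedure in $\mathcal M(d,\tau)$, there is a law with $m_0$ nulls and independent continuous scores, satisfying Assumption 1, under which
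$$\mathrm{bFDR}\ge\frac{\rho}{6000\,(h+\tau)}.$$

The proof is in Section A.2. The idea is simplest when $\tau=0$ and both $d$ and $m_0$ are of order $m\ge n$. The vector $c$ then fluctuates by about $m/\sqrt n$. Sliding the block of nulls through the ranking produces about $\sqrt n$ laws whose typical data sets are ordered coordinatewise. A monotone cutoff can move by at most $m$ along this chain, so under one of these laws it stays within a window of about $m/\sqrt n$ ranks.

About $m/n$ nulls can be placed in that window with a constant probability that no calibration score lands among them. The boundary is then a null with probability of order $(m/n)/(m/\sqrt n)=1/\sqrt n$.

### 3.2 A matching procedure

The argument above suggests making the cutoff inherit the fluctuations of $c$. The calibration median does this.

**Definition 4.** Let $Q\ge1$ be an integer and $j^*=\lfloor n/2\rfloor+1$. The *median back-off* procedure is
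$$\hat k(c)=\Big(c_1-\Big\lfloor\frac{m-c_{j^*}}{Q}\Big\rfloor\Big)_+.$$

It is nondecreasing in $c$, hence monotone. It leaves fewer than $m/Q$ extreme points undeclared, so it is $d$-sensitive for every $d\ge m/Q$.

**Theorem 2.** Under Assumption 1, the median back-off procedure satisfies
$$\mathrm{bFDR}\le\frac{3Q\sqrt{m_0\wedge n}}{n-1}.$$

The proof is in Section A.3. The two theorems match when $d$ is proportional to $m$. Below, $\asymp$ denotes equality up to universal multiplicative constants.

**Corollary 1.** Let $m\ge4$ and $d=\lfloor m/4\rfloor$.

(a) For $1\le m_0\le d$ and $0\le\tau<d$,
$$\inf_{\tilde k\in\mathcal M(d,\tau)}\ \sup\ \mathrm{bFDR}(\tilde k)\ \asymp\ \min\Big\{\frac{\sqrt{m_0\wedge n}}{n},\ \frac{m_0}{n(\tau+1)}\Big\},$$
where the supremum is over laws with $m_0$ nulls that satisfy Assumption 1.

(b) For $\alpha\le1/2$, let $n^*$ be the smallest $n$ for which some monotone deterministic $d$-sensitive procedure has $\mathrm{bFDR}\le\alpha$ under every law satisfying Assumption 1. Then
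$$n^*\asymp\frac{\min(\sqrt m,\,1/\alpha)}{\alpha}.$$

The proof is in Section A.4. By (a), randomizing a monotone procedure improves the order only when the seed moves the cutoff by much more than $\sqrt{m_0(1+m_0/n)}$ ranks.

### 3.3 Sparse novelties and multiple subsampling

Theorem 1 gives a larger bound when the procedure has to react to few extreme points. This bound does not vanish as $n$ grows.

Recall that SLC+ runs SLC on a uniform subsample of $s$ test points, then applies the resulting score threshold to the whole test sample. SLC++ repeats this $B$ times and keeps the $\lceil B/2\rceil$-th largest number of discoveries. GRX recommend $s=\lfloor\alpha(n+1)/5\rfloor$, subject to a minimal size and to $s\le m$.

**Corollary 2.** There is a universal $\kappa>0$ such that the following holds whenever $m>n$, $\alpha<1$ and $\alpha(n+1)\ge40$. Each procedure below has $\mathrm{bFDR}\ge\kappa\sqrt\alpha$ under some law with independent continuous scores satisfying Assumption 1:

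(a) any monotone deterministic $\lceil m/(\alpha(n+1))\rceil$-sensitive procedure;

(b) SLC++ at level $\alpha$ or $\alpha/2$, with $s=\lfloor\alpha(n+1)/5\rfloor$ and $B$ large enough in terms of $n,m,\alpha$.

The proof is in Section A.5. Theorem 5 of GRX bounds the bFDR of SLC++ by $2\pi_0\alpha$, for every $B$, under a monotone likelihood ratio. Part (b) shows that this condition cannot be removed, even if the factor 2 is replaced by a larger constant.

## 4 The exact remainder without monotonicity

Rank all $n+m$ scores in decreasing order, and let $C=\{c_j+j:j\in[n]\}$ be the set of positions of the calibration scores. Fix an integer $K\ge m/n$ and put
$$\alpha=\frac{m}{K(n+1)}.\tag{3}$$
Consider the walk that gains 1 at each test point and loses $K$ at each calibration point:
$$Y_C(t)=t-(K+1)\,|C\cap[t]|,\qquad M(C)=\max_{0\le t\le n+m}Y_C(t).$$
For an offset $u\in\{0,\dots,K-1\}$, let
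$$T(C,u)=\min\{t\ge0:Y_C(t)\ge M(C)-u\}.$$

**Definition 5.** An *offset table* assigns an offset $u(C)$ to each $n$-subset $C$ of $[n+m]$. Its procedure declares the test points at positions at most $T(C,u(C))$.

With test and calibration labels in place of knockoff signs, a uniformly random $u$ gives the rule of Soloff (2026), and the constant $u=K-1$ gives that of Xiang and Weinstein (2026). A table lets the offset depend on the data while keeping the procedure deterministic.

**Theorem 3.** Let $K\ge m/n$ be an integer and let $\alpha$ be given by (3).

(a) Every offset table defines a deterministic procedure such that, for every data set,
$$\varphi(\hat k)<\min_k\varphi(k)+\frac1{n+1}\qquad\text{and}\qquad\hat k\ge c_1-K+1.$$

(b) If $n\ge2000$, there is an offset table such that, for every law satisfying Assumption 1,
$$\mathrm{bFDR}\le\pi_0\alpha+\frac1{n+1}-\frac\alpha m.\tag{4}$$

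(c) For every deterministic procedure that is not identically zero, some law satisfying Assumption 1 with $m_0=1$ makes the bFDR at least the right side of (4).

The proof is in Section A.6. It uses the local lemma, so it establishes existence without giving an efficient algorithm.

To control the bFDR at a prescribed level $\alpha_0\in(1/(n+1),1)$, with $m\ge2$ and $n\ge2000$, take $K=\lceil(m-1)/(\alpha_0(n+1)-1)\rceil$. Apart from the rounding of $K$, the level is lowered by at most $1/(n+1)$, whereas SLC lowers it by $m/(n+1)$.

Taking $K=\lfloor m/4\rfloor$ gives a $\lfloor m/4\rfloor$-sensitive procedure with bFDR at most $8/(n+1)$. Theorem 1 with $\tau=m$ and $m_0=d=\lfloor m/4\rfloor$ shows that randomization cannot improve this order. Since the upper bound of order $1/n$ is trivial for $n<2000$, this gives the last two rows of Table 1.

An explicit table, the Wilcoxon rank sum modulo $K$, has a weaker guarantee.

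**Proposition 1.** Suppose that $\lceil m/K\rceil<n$, and let $u(C)=\sum_{t\in C}t \bmod K$. Under Assumption 1,
$$\mathrm{bFDR}\le\frac{\lceil(n+m)/K\rceil}{n-\lceil m/K\rceil}.$$

The proof is in Section A.7. For fixed $\alpha$, the bound tends to $\alpha/(1-\alpha)$ as $n\to\infty$ and $m/n\to\infty$. SLC makes no discovery in this regime.

**Remark 4.1.** Every table gives a $K$-sensitive procedure. Under the conditions of Corollary 2 and for small enough $\alpha$, a table satisfying (4) therefore cannot give a monotone procedure.

## 5 Conclusion and discussion

The calibration size $m/\alpha$ required by SLC is not a limit of deterministic procedures. When a quarter of the test points are extreme, the limit is $\min(\sqrt m,1/\alpha)/\alpha$ for monotone procedures and $1/\alpha$ otherwise. Determinism alone adds less than $1/(n+1)$ to the bFDR bound in the setting of Theorem 3. The larger cost comes from also asking that stronger evidence below the cutoff never remove a discovery.

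Several limitations remain. The constant in Theorem 1 is not optimized, and the bound is not numerically informative at conventional levels. Theorems 1 and 2 need not match when $d$ is much smaller than $m$, and we do not know whether the order $\sqrt\alpha$ in Corollary 2(a) is attained. The median back-off procedure declares only extreme points, so it establishes sharpness but does not replace SL when the score distributions overlap. Finally, we do not know an efficiently computable table satisfying (4).

## A Proofs

### A.1 Notation

Let $A\subseteq[n+m]$ be the set of positions of the calibration scores and null test scores in the pooled ranking. Thus $|A|=n+m_0$. By Assumption 1, given $A$, the set $C$ is uniform among the $n$-subsets of $A$.

For a deterministic procedure, let $\beta(A)$ be the fraction of these subsets for which the boundary exists and has its position in $A$. Then $\mathrm{bFDR}=\mathbb E\,\beta(A)$. Conversely, any $A$ with $|A|\ge n$ arises from a law satisfying Assumption 1. Give the novelties the scores $-t$, $t\notin A$, and distribute the scores $-t$, $t\in A$, uniformly at random among the other points.

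Write $x_j=j/(n+1)$. For $n$ calibration scores and $q$ test scores that are exchangeable and have no ties, let $X_j$ count the test scores above the $j$-th largest calibration score. The vector of gaps $(X_1,X_2-X_1,\dots,q-X_n)$ is uniform over the nonnegative integer vectors with sum $q$. A sum of $a$ of the $a+b$ coordinates of such a uniform vector is beta-binomial, with
$$\text{mean }\ \frac{qa}{a+b},\qquad\text{variance }\ \frac{qab\,(a+b+q)}{(a+b)^2(a+b+1)}.\tag{5}$$

### A.2 Proof of Theorem 1

Let $\tilde k\in\mathcal M(d,\tau)$, and let $\hat k$ be as in Definition 3.

**Step 1: a set of data on which the cutoff is concentrated.** We find integers $w\in[d,2d]$ and $q\in[m_0,2m_0]$ and a set $\mathcal B\subseteq\{c:c_1\ge w\}$ with two properties.

- **(P1)** The set $J=\{\hat k(c):c\in\mathcal B,\ \hat k(c)\le w\}$ is empty or has diameter at most $128h$.
- **(P2)** Let $0\le z\le\min(q,1+4\rho)$ be an integer, and let $(X_j)$ be formed from $q-z$ test scores. Then $(w+z+X_j)_{j\le n}\in\mathcal B$ with probability at least $3/4$.

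If $d<32h$, take $w=d$, $q=m_0$ and $\mathcal B=\{c:c_1\ge d\}$. Both properties are immediate.

Otherwise, put
$$R=\lfloor d/(32h)\rfloor\ge d/(64h),\qquad a=\lfloor d/R\rfloor,\qquad b=\lfloor m_0/R\rfloor.$$
Since $R\le d$,
$$a\ge\frac d{2R}\ge16h,\qquad a+b\ge\frac{d\vee m_0}{2R}.\tag{6}$$
For $r=0,\dots,R-1$, let $w_r=d+ra$ and $q_r=m_0+rb$, and define
$$\mathcal B_r=\Big\{c:\ c_1\ge w_r,\ \ |c_j-w_r-q_rx_j|\le\tfrac12(a+bx_j)\ \text{ for all }j\Big\}.$$
The centers of consecutive bands differ by $a+bx_j$ in coordinate $j$. Hence $c\le c'$ whenever $c\in\mathcal B_r$, $c'\in\mathcal B_{r'}$ and $r<r'$.

Let $J_r=\{\hat k(c):c\in\mathcal B_r,\ \hat k(c)\le w_r\}\subseteq[0,2d]$. By (2), every element of $J_r$ is at most every element of $J_{r'}$ when $r<r'$. The diameters of the nonempty sets $J_r$ therefore sum to at most $2d$. So some $J_r$ is empty or has diameter at most $2d/R\le128h$. Take $(w,q,\mathcal B)=(w_r,q_r,\mathcal B_r)$ for this $r$. This gives (P1).

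For (P2), write
$$(w+z+X_j)-w-qx_j=z(1-x_j)+\big(X_j-(q-z)x_j\big).$$
The first term lies in $[0,a/4]$, because $z\le4h\le a/4$. It suffices that the second term have absolute value at most $(a+bx_j)/4$ for all $j$. Apply Lemma B.1, in which $v\le2m_0(1+2\rho)\le4m_0(1+\rho)$. By (6), the failure probability is at most
$$\frac{64\,m_0(1+\rho)}{a(a+b)}\le\frac{256R^2m_0(1+\rho)}{d\,(d\vee m_0)}=\frac{256R^2(1+\rho)(d\wedge m_0)}{d^2}\le\frac{256R^2h^2}{d^2}\le\frac14.$$

**Step 2: two windows.** Put $\Delta=\min\{w,\lfloor128h\rfloor+2\tau+1\}$. By (P1), there is an interval $I_1\subseteq[w]$ of $\Delta$ integers that contains every element of $[w]$ within distance $\tau$ of $J$. Let $I_2=\{w-\Delta+1,\dots,w\}$. We claim that
$$c\in\mathcal B,\quad\tilde k\ge1,\quad|\tilde k-\hat k(c)|\le\tau\qquad\Longrightarrow\qquad\tilde k\in I_1\ \text{ or }\ \tilde k>w-\Delta.\tag{7}$$
Indeed, if $1\le\tilde k\le w-\Delta$, then $\Delta<w$, and so $\Delta>\tau$. Thus $\hat k(c)\le w$, which gives $\hat k(c)\in J$ and $\tilde k\in I_1$.

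**Step 3: placing nulls in a window.** For $I=\{i+1,\dots,i+\Delta\}\subseteq[w]$, define a law $\mathbb P_I$ with independent scores as follows. The null distribution is
$$F_0=\frac n{n+1}\,\mathrm{Unif}(0,1)+\frac1{n+1}\,\mathrm{Unif}(2,3).$$
The calibration scores and $q$ test scores have law $F_0$. Call these $q$ test points *null-like*. Among them, $m_0$ are nulls and the rest are novelties. All other test points are novelties:

- $i$ of them are uniform on $(3,4)$;
- $\Delta$ are uniform on $(2,3)$;
- $w-i-\Delta$ are uniform on $(1,2)$;
- $m-w-q$ are uniform on $(-1,0)$.

This is possible because $w+q\le2d+2m_0\le m$.

Let $E$ be the event that no calibration score lies in $(2,3)$. Then $\mathbb P_I(E)=(n/(n+1))^n\ge1/e$. Let $Z$ count the null-like scores in $(2,3)$. It has law $\mathrm{Bin}(q,1/(n+1))$ and is independent of $E$.

Given $E$ and $Z=z$, the vector $c$ is distributed as $(w+z+X_j)_j$, with $(X_j)$ formed from $q-z$ test scores. In particular, the law of $(Z,c,\tilde k)$ given $E$ does not depend on $I$.

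Given $E$ and $Z$, the order of the $\Delta+Z$ test scores in $(2,3)$ is uniform and independent of $c$ and of the seed. Hence each of the test ranks $i+1,\dots,i+\Delta+Z$ is null-like with conditional probability $Z/(\Delta+Z)$. The ranks $w+Z+1,\dots,w+q$ are all null-like, and $\tilde k\le c_n\le w+q$.

It follows that, given $E,Z,c$ and the seed, the boundary is null-like with probability at least $Z/(\Delta+Z)$ in each of two cases:

- under $\mathbb P_{I_1}$, when $\tilde k\in I_1$;
- under $\mathbb P_{I_2}$, when $\tilde k>w-\Delta$.

By symmetry, a null-like boundary is a null with probability $m_0/q$. Combining these facts with (P2), Definition 3 and (7) gives
$$\mathrm{bFDR}_{I_1}+\mathrm{bFDR}_{I_2}\ge\frac{m_0}q\cdot\frac1e\cdot\frac34\cdot\frac13\cdot\frac{\mathbb E[Z\,\mathbf 1\{Z\le1+4\rho\}]}{\Delta+1+4\rho}.$$
Let $Z'\sim\mathrm{Bin}(q-1,1/(n+1))$, whose mean is at most $2\rho$. Size-biasing and Markov's inequality give
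$$\mathbb E[Z\,\mathbf 1\{Z\le1+4\rho\}]=\frac q{n+1}\,\mathbb P(Z'\le4\rho)\ge\frac q{2(n+1)}.$$
Also, $\Delta+1+4\rho\le133(h+\tau)$. So one of the two laws has bFDR at least $\rho/(16e\cdot133\,(h+\tau))$. Since $16e\cdot133<6000$, the theorem follows. ∎

### A.3 Proof of Theorem 2

Fix $A=\{a_1<\dots<a_{n+m_0}\}$, and let $X_j$ count the null test scores above the $j$-th largest calibration score. Then $c_j=a_{j+X_j}-j$, which is strictly increasing in $X_j$.

Condition on $X_1=z$, and put $q=m_0-z$. This fixes $c_1$, and the null extreme points have ranks $a_1,\dots,a_z$. Since $\hat k\le c_1$, the boundary is a null only if $\hat k$ equals one of these $z$ ranks. Each positive value of $\hat k$ corresponds to at most $Q$ values of $c_{j^*}$, and hence to at most $Q$ values of $X_{j^*}$.

The remaining $n$ gaps are uniform with sum $q$, and $X_{j^*}-z$ is the sum of $\lfloor n/2\rfloor$ of them. For $z\ge1$ we have $q+1\le m_0$. Lemma B.2 therefore gives
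$$\beta(A)\le3Q\sqrt{m_0\wedge n}\ \sum_{z=1}^{m_0}\frac{z\,f(z)}{m_0-z+1},\qquad f(z)=\mathbb P(X_1=z).$$
Now $f(z)$ is proportional to $\binom{m_0-z+n-1}{n-1}$, so
$$\frac{(n-1)f(z)}{m_0-z+1}=f(z-1)-f(z).$$
Summation by parts gives
$$\sum_{z=1}^{m_0}z\big(f(z-1)-f(z)\big)=\sum_{z=0}^{m_0-1}f(z)-m_0f(m_0)\le1,$$
which proves the bound. ∎

### A.4 Proof of Corollary 1

Since $m_0\le d$ and $1+\rho\le2m_0$, we have $h\asymp\sqrt{(1+\rho)m_0}$. Thus
$$\frac\rho h\asymp\sqrt{\frac{m_0}{(n+1)(n+1+m_0)}}\asymp\frac{\sqrt{m_0\wedge n}}n,$$
and Theorem 1 gives the lower bound in (a).

For the upper bound, note that $d\ge m/7$. The median back-off procedure with $Q=7$ lies in $\mathcal M(d,\tau)$ and attains the first term of the minimum, by Theorem 2.

For the second term, take $\tilde k=(c_1-U)_+$ with $U$ uniform on $\{0,\dots,\tau\}$. It lies in $\mathcal M(d,\tau)$, with $\hat k=c_1$, because $\tau<d$. Its boundary is extreme, and each extreme point is chosen with probability at most $1/(\tau+1)$. So its bFDR is at most $\mathbb EX_1/(\tau+1)=\rho/(\tau+1)$.

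For (b), apply the lower bound with $m_0=d$ and $\tau=0$, and apply Theorem 2 with $Q=7$ and any $m_0\le m$. The smallest worst-case bFDR of a monotone deterministic $d$-sensitive procedure is therefore of order $\min(\sqrt m/n,1/\sqrt n)$. Solving for $n$ gives the claim. ∎

### A.5 Proof of Corollary 2

Take $m_0=\lfloor m/4\rfloor$. Then $\rho\ge m/(8(n+1))\ge1/8$, so $1+\rho\le9\rho$. Suppose that
$$d\le\min\Big\{\frac m4,\ \frac{20m}{\alpha(n+1)}\Big\}.\tag{8}$$
Then $d\le160\rho/\alpha$ and $h\le47\rho/\sqrt\alpha$. Theorem 1 gives the required bound for every procedure in $\mathcal M(d,0)$. The value $d=\lceil m/(\alpha(n+1))\rceil\le2m/(\alpha(n+1))$ satisfies (8), which proves (a).

For (b), we have $8\le s\le m$ and $s\ge\alpha(n+1)/10$, so $d=\lceil m/s\rceil$ satisfies (8). Regard the subsample as a random set $\mathcal S$ of test ranks. Let $r_{\mathcal S}(c)$ be the number of discoveries of SLC+, and define
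$$\hat k(c)=\max\{k:\mathbb P(r_{\mathcal S}(c)\ge k)\ge1/2\}.$$

This procedure is monotone. Indeed, suppose that $r_{\mathcal S}(c)\ge k$, and lower some $p$-values of rank greater than $k$. The subsample objective is unchanged at ranks less than $k$ and does not increase at rank $r_{\mathcal S}(c)$. Its largest minimizer therefore still has rank at least $k$. Apply this with $k=\hat k(c)$.

The procedure is also $d$-sensitive. At either level, the slope used by SLC+ is at least $\alpha/(2s)-1/(n+1)\ge1/(n+1)$. So SLC+ makes a discovery whenever $\mathcal S$ contains an extreme point. When $c_1\ge d$, this has probability at least $1-(1-d/m)^s\ge1-1/e>1/2$.

Finally, SLC++ makes at least $\hat k(c)$ discoveries with probability at least $1/2$, for every $B$. The probability that it makes more tends to zero as $B\to\infty$, by the law of large numbers. There are finitely many $c$, so SLC++ lies in $\mathcal M(d,0)$ for all large $B$. ∎

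### A.6 Proof of Theorem 3

The walk $Y_C$ is integer-valued and rises only by steps of 1. Hence, if $T=T(C,u)\ge1$, then
$$T\notin C,\qquad Y_C(T)=M(C)-u\ge1,\qquad Y_C(t)<Y_C(T)\ \text{ for }t<T.\tag{9}$$

**Part (a).** If $T\ge1$, then (9) gives $K|C\cap[T]|<m\le Kn$. So the boundary has $p$-value less than one, as required of a procedure.

If the $k$-th test point has position $t$, then $(n+1)\varphi(k)=1-Y_C(t)/K$. When $T\ge1$, (9) shows that $(n+1)\varphi(\hat k)$ is less than 1, and that it exceeds $(n+1)\varphi(k)$ by at most $u/K<1$ for every $k\ge1$. When $T=0$, we have $M(C)<K$, so $0$ minimizes $\varphi$. In both cases, $\hat k\ge Y_C(T)\ge M(C)-K+1\ge c_1-K+1$.

**Part (b).** For $|A|=n+q$ with $1\le q\le m$, put
$$N_q=\binom{n+q}n,\qquad g_q=\frac{N_q}{n+1}.$$
By (3), it suffices to find a table such that, for every such $A$,
$$N_q\,\beta(A)\le\mu_q+t_q,\qquad\text{where }\ \mu_q=\frac{q\,g_q}K,\quad t_q=\Big(1-\frac1K\Big)g_q.\tag{10}$$

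Let $\mathcal U(C)$ be the set of positive values of $T(C,u)$ as $u$ varies. By (9), each element of $\mathcal U(C)$ comes from exactly one offset. By Lemma B.3,
$$\sum_{C\subseteq A,\ |C|=n}|\mathcal U(C)\cap A|\le\binom{n+q}{n+1}=q\,g_q.\tag{11}$$
Thus every table satisfies (10) when $q=1$ or $K=1$. Assume from now on that $K\ge2$, and consider only sets with $q\ge2$.

*A random table.* Draw the entries $u(C)$ independently and uniformly. Let $F_A$ be the event that (10) fails. The variable $N_q\beta(A)$ is a sum of independent indicators, and its mean is at most $\mu_q$ by (11). Chernoff's bound and the inequality $(1+y)\log(1+y)-y\ge\frac y2\log(1+y)$, valid for $y\ge0$, give
$$\mathbb P(F_A)\le e^{-L_q/2},\qquad L_q=t_q\log\Big(1+\frac{K-1}q\Big).$$

*Two bounds on $L_q$.* Put $\delta=1/(32(n+1)^2)$. We have $t_q\ge g_q/2$. Since $q\le m\le Kn$, we also have $(K-1)/q\ge1/(2n)$. Therefore
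$$\frac{L_q}4\ge\frac{g_q}{8(2n+1)}\ge2\delta N_q.\tag{12}$$

Next, $g_{q+1}/g_q=1+n/(q+1)\ge(1+1/q)^2$ for $q\ge2$ and $n\ge4$. So $g_q/q^2\ge g_2/4=(n+2)/8$. Bernoulli's inequality gives $\log(1+(K-1)/q)\ge(\log K)/q$. Hence
$$\frac{L_q}4\ge\frac{n+2}{64}\,q\log K.$$
For $n\ge2000$, we have $(n+2)/64\ge1+\log_2(6n(n+1))$. Indeed, at $n=2000$ the left side exceeds 31 and the right side is less than 26, and the difference increases from there. Using $K\ge2$, $Kn\ge m$ and $q\ge2$, we obtain
$$\frac{L_q}4\ge q\log\big(6Kn(n+1)\big)\ge q\log m+\log(1/\delta).\tag{13}$$
With $y_A=\delta m^{-q}$, the bounds (12) and (13) give $\mathbb P(F_A)\le y_A\,e^{-2\delta N_q}$.

*The local lemma.* We use the following form (Alon and Spencer, 2016, Lemma 5.1.1). Consider finitely many events $F_A$ indexed by the vertices of a graph, each independent of the family of its non-neighbors. If numbers $y_A\in[0,1)$ satisfy $\mathbb P(F_A)\le y_A\prod_{A'\sim A}(1-y_{A'})$ for all $A$, then with positive probability none of the events occurs.

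Declare distinct sets $A$ and $A'$ to be neighbors when they share an $n$-subset. The independence condition holds because $F_A$ depends only on the entries $u(C)$ with $C\subseteq A$. For each $C$,
$$\sum_{A'\supseteq C}y_{A'}=\delta\sum_{q'=2}^m\binom m{q'}m^{-q'}\le\delta(e-2)\le\delta.$$
So $\sum_{A'\sim A}y_{A'}\le\delta N_q$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, we get $\prod_{A'\sim A}(1-y_{A'})\ge e^{-2\delta N_q}$. The local lemma applies, and some table satisfies (10) for all $A$.

**Part (c).** Choose $C$ for which the procedure makes a discovery, and let $t$ be the position of its boundary. For $A=C\cup\{t\}$, the law described in Section A.1 has $m_0=1$ and $\mathrm{bFDR}=\beta(A)\ge1/(n+1)$. This is the right side of (4) when $m_0=1$. ∎

### A.7 Proof of Proposition 1

Fix $A$ with $|A|=n+q$ and $q\ge1$. Put $j_0=\lceil m/K\rceil$, and let $z$ be the $j_0$-th smallest element of $C$. For $t\ge z$, we have $Y_C(t)\le m-Kj_0\le0$. So, for every $u$, the position $T(C,u)$ is less than $z$ and depends only on $C\cap[z]$.

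Let $D$ be the number of elements of $A\setminus C$ greater than $z$. It is also determined by $C\cap[z]$. Given $C\cap[z]$, draw the other $n-j_0\ge1$ elements of $C$ one at a time. The last draw is uniform on $D+1$ positions, of which at most $\lceil(n+m)/K\rceil$ lie in any one residue class modulo $K$. Hence
$$\beta(A)\le\Big\lceil\frac{n+m}K\Big\rceil\,\mathbb E\Big[\frac{|\mathcal U(C)\cap A|}{D+1}\Big].$$

For $t\in\mathcal U(C)\cap A$, put $C'=C\cup\{t\}$. Then $z$ is the $(j_0+1)$-th smallest element of $C'$, and $D$ counts the elements of $A\setminus C'$ beyond it. Let $D'$ be this count for a uniform $(n+1)$-subset $C'$ of $A$. By Lemma B.3, the expectation above is at most
$$\frac q{n+1}\,\mathbb E\Big[\frac1{D'+1}\Big].$$
The variable $D'$ is a $\mathrm{Bin}(q-1,V)$ mixture with $V\sim\mathrm{Beta}(n+1-j_0,\,j_0+1)$. Therefore
$$\mathbb E\Big[\frac1{D'+1}\Big]\le\mathbb E\Big[\frac1{qV}\Big]=\frac{n+1}{q(n-j_0)},$$
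and the result follows. ∎

## B Technical lemmas

**Lemma B.1.** Let $(X_j)$ be formed from $q$ test scores as in Section A.1, and put $v=q(n+1+q)/(n+2)$. For $a>0$ and $b\ge0$,
$$\mathbb P\big(\exists j\le n:\ |X_j-qx_j|>a+bx_j\big)\le\frac v{a(a+b)}.$$

*Proof.* Put $X_0=0$. Given the first $j$ gaps, the other $n+1-j$ are exchangeable. So $(q-X_j)/(1-x_j)$ is a martingale, and so is $W_j=(X_j-qx_j)/(1-x_j)$, with $W_0=0$.

Put $\theta_j=x_j/(1-x_j)$. By (5), $\mathbb EW_j^2=v\theta_j$. The event in the lemma is that $|W_j|>\lambda_j:=a+(a+b)\theta_j$ for some $j$.

For a square-integrable martingale started at zero and a positive nondecreasing sequence $(\lambda_j)$, the Hájek–Rényi–Chow inequality (Chow, 1960) bounds this probability by $\sum_j(\mathbb EW_j^2-\mathbb EW_{j-1}^2)/\lambda_j^2$. This sum is at most
$$v\int_0^\infty\frac{d\theta}{(a+(a+b)\theta)^2}=\frac v{a(a+b)}.\qquad∎$$

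**Lemma B.2.** Consider a uniform vector of $n\ge2$ nonnegative integers with sum $q$. Let $G$ be the sum of $\lfloor n/2\rfloor$ of its coordinates. Then
$$\max_y\mathbb P(G=y)\le\frac{3\sqrt{(q+1)\wedge n}}{q+1}.$$

*Proof.* Put $a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$. The mass function of $G$ is proportional to $\binom{y+a-1}{a-1}\binom{q-y+b-1}{b-1}$, so it is log-concave. For a log-concave law on the integers, the largest atom is at most $2/\sqrt{1+4\operatorname{Var}G}$ (Bobkov, Marsiglietti and Melbourne, 2022, Theorem 1.1). By (5) and $ab/n^2\ge2/9$,
$$1+4\operatorname{Var}G\ge\frac89\Big(1+\frac{q(n+q)}{n+1}\Big)\ge\frac89\max\Big\{q+1,\ \frac{(q+1)^2}{n+1}\Big\}.$$
The claim follows because $n+1\le2n$. ∎

The last lemma is essentially Lemma A.1(iv) of Xiang and Weinstein (2026), and is closely related to Lemma 3 of Soloff (2026). We include the argument because we also need it when $M(C)<K$.

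**Lemma B.3.** The map $(C,t)\mapsto C\cup\{t\}$, from pairs with $|C|=n$ and $t\in\mathcal U(C)$ to sets of size $n+1$, is injective.

*Proof.* Put $C'=C\cup\{t\}$. Before $t$, the walks $Y_{C'}$ and $Y_C$ agree. By (9), they are at most $Y_C(t)-1=Y_{C'}(t-1)$ there. From $t$ onward,
$$Y_{C'}\le M(C)-K-1\le Y_C(t)-2.$$
So $t-1$ is the last maximizer of $Y_{C'}$. This recovers $t$, and hence $C$, from $C'$. ∎
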